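\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lie}{\mathcal{L}_f}
\newcommand{\net}{\mathcal{N}}
\newcommand{\ys}{\mathcal{Y}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{\LARGE\bf Sharp Convergence Rates for\\ Bounding the Distance to Unsafe Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how fast the semidefinite hierarchy of Miller and Sznaier converges to the distance between the trajectories of a polynomial system and an unsafe set. Their theorem gives convergence without a rate, and assumes that trajectories never return to the state set after touching its boundary. We drop this assumption and prove that the error at order $d$ is $O((\log^4 d/d^2)^\theta)$. Here $\theta\in(0,1]$ is a H\"older exponent for the distance under perturbation of the sets. Such an exponent always exists, does not depend on the inequalities describing the sets, and can be taken to be $1$ when the state constraint is not binding. For every rational $\theta$ the bound is attained, logarithms included. In contrast with static polynomial optimization, no single power of $d$ bounds the error for all instances, even for planar systems with box constraints and non-returning trajectories.
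\end{abstract}

\section{Introduction}

The safety of a dynamical system can be measured by how near its trajectories come to an unsafe set $X_u$. Let $x(t\mid x_0)$ be the solution of $\dot x=f(t,x)$ with $x(0)=x_0$. Trajectories start in a set $X_0$, and are followed up to time $T$ for as long as they remain in a state set $X\subset\R^n$. For a cost $c$, such as the squared Euclidean distance, the closest approach is
\begin{equation}\label{eq:traj}
\begin{aligned}
P^*=\ &\inf_{t,\,x_0,\,y}\ c(x(t\mid x_0),y)\\
&t\in[0,T],\quad x_0\in X_0,\quad y\in X_u,\\
&x(s\mid x_0)\in X\quad\forall s\in[0,t].
\end{aligned}
\end{equation}
Miller and Sznaier \cite{MS} introduced a hierarchy of Sum of Squares (SOS) programs whose values $\gamma_d$ are lower bounds for $P^*$. They proved that these bounds converge to $P^*$ \cite[Theorems 3.3, 4.1 and 4.2]{MS} under a non-return assumption: a trajectory that touches $\partial X$ lies outside $X$ at all later times.

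This paper proves, for the same hierarchy and with no assumption on the behavior of trajectories at $\partial X$, that
\begin{equation}\label{eq:rate}
0\le P^*-\gamma_d\le C\left(\frac{\log^4 d}{d^2}\right)^{\theta}\qquad\text{for all large }d.
\end{equation}
The exponent $\theta$ measures the sensitivity of \eqref{eq:traj} to enlargement of $X_0$, $X$ and $X_u$. The sets may be singular, trajectories may graze $\partial X$, and the closest approach may depend discontinuously on the initial condition.

Prior work on the exactness of occupation-measure programs includes \cite{LV,Vinter} for optimal control and \cite{FG} for peak estimation. These results are qualitative. For optimal control, Korda, Henrion and Jones \cite{KHJ} obtained a doubly logarithmic rate. Schlosser, Tacchi and Lazarev \cite{STL} improved it to $O(1/\log d)$, and to a power of $d$ under additional assumptions; see also \cite{ST}. Their method approximates a regular solution of the dual program and then applies an effective Positivstellensatz. The value function of \eqref{eq:traj} need not have such regularity, and we know of no earlier rate for the distance hierarchy. In static polynomial optimization the worst-case error is now known to be $\Theta(\log^4d/d^2)$, by Taveira Blomenhofer et al.\ \cite{TB} and by Zhao and Gan \cite{ZG}. We use the static upper bound, applied only to quadratic polynomials.

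Our results are the following:
\begin{itemize}
\item The bound \eqref{eq:rate} (Theorem \ref{thm:main}), with a positive $\theta$ for every instance (Theorem \ref{thm:exists})
\item The rate $O(\log^4d/d^2)$ whenever the state constraint is not binding (Corollary \ref{cor:rates})
\item A matching lower bound for every rational $\theta\in(0,1]$ (Theorem \ref{thm:sharp})
\item Planar instances that satisfy all assumptions of \cite{MS} and converge with arbitrarily small exponent (Theorem \ref{thm:planar})
\end{itemize}

Section \ref{sec:prelim} recalls the hierarchy and the static degree bound. Section \ref{sec:perturb} defines the exponent $\theta$. Section \ref{sec:rate} proves \eqref{eq:rate}, Section \ref{sec:examples} proves the lower bounds, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:flow} constructs a holomorphic approximate flow. Appendix \ref{app:lower} proves a degree bound used in the examples.

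\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Sums of Squares}

The Euclidean norm is $|\cdot|$. The product $z\cdot z'=\sum_iz_iz_i'$ is taken without conjugation for complex vectors. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

For a set $K=\{x\mid g_1(x)\ge0,\dots,g_l(x)\ge0\}$ with a given polynomial description, $\Sigma[K]_{\le k}$ consists of the sums $\sigma_0+\sum_i\sigma_ig_i$ in which each $\sigma_i$ is SOS and each term has degree at most $k$. The set $K$ is Archimedean if $R^2-|x|^2\in\Sigma[K]_{\le k}$ for some $R$ and $k$. An interval $[a,b]$, with $a=b$ allowed, is described by $(x-a)(b-x)\ge0$. A product of sets is described by the constraints of its factors.

The following is \cite[Theorem 1.1]{ZG}, after rescaling the objective. The case of a single polynomial is also \cite[Theorem 2.2]{TB}.

\begin{theorem}[\cite{ZG}]\label{thm:static}
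Let $K$ be nonempty and Archimedean. Let $\mathcal H$ be a family of polynomials of bounded degree and with bounded coefficients, all nonnegative on $K$. There is a constant $C$ such that
\[
h+\eta\in\Sigma[K]_{\le C\eta^{-1/2}\log^2(1/\eta)}\qquad\forall h\in\mathcal H,\ \eta\in(0,1/2].
\]
\end{theorem}

\subsection{Distance Estimation Hierarchy}

Write $\Lie v=\partial_tv+f\cdot\nabla_xv$ and $\tilde d=d+\lfloor\deg f/2\rfloor$. The order-$d$ program of \cite{MS} is
\begin{subequations}\label{eq:sos}
\begin{align}
\gamma_d=\ &\sup\ \gamma\qquad\text{over }\gamma\in\R,\ v\in\R[t,x]_{\le2d},\ w\in\R[x]_{\le2d},\\
&v(0,x)-\gamma\in\Sigma[X_0]_{\le2d},\label{eq:sos0}\\
&c(x,y)-w(x)\in\Sigma[X\times X_u]_{\le2d},\label{eq:sosc}\\
&w(x)-v(t,x)\in\Sigma[[0,T]\times X]_{\le2d},\label{eq:sosw}\\
&\Lie v(t,x)\in\Sigma[[0,T]\times X]_{\le2\tilde d}.\label{eq:sosf}
\end{align}
\end{subequations}
For even $\deg f$, the value of $\tilde d$ in \cite{MS} is smaller by one. All theorems below hold with either choice.

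Along any trajectory that is feasible for \eqref{eq:traj}, the constraints give
\begin{equation}\label{eq:chain}
\gamma\le v(0,x_0)\le v(t,x(t\mid x_0))\le w(x(t\mid x_0))\le c(x(t\mid x_0),y).
\end{equation}
Hence $\gamma_d\le P^*$. The value of the dual moment relaxation lies between $\gamma_d$ and $P^*$, so every upper bound on $P^*-\gamma_d$ applies to it as well.

\section{Perturbed Distance Program}\label{sec:perturb}

The question addressed in this paper is the following.

\begin{problem}[Convergence Rate]
Bound $P^*-\gamma_d$ in terms of $d$, with an exponent that can be read from the trajectory problem \eqref{eq:traj}.
\end{problem}

\subsection{Assumptions}

Only two assumptions are used:
\begin{enumerate}
\item[H1] The horizon satisfies $0<T<\infty$, and $f$ and $c$ are polynomial.
\item[H2] The sets $X_0$, $X$, $X_u$ are nonempty and Archimedean, and $X_0\subset X$.
\end{enumerate}
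We fix a cube $B=[-R,R]^n$ that contains every point within distance $1$ of $X\cup X_u$.

\subsection{Constraint Violation}

For a nonempty compact set $K\subset\R^n$, define
\begin{equation}\label{eq:depth}
D_K(x)=\max_{|a-x|\le1}\ \bigl(\dist(a,K)^2-|x-a|^2\bigr).
\end{equation}
This quantity measures how deep $x$ lies inside an open ball that misses $K$. It depends only on the set $K$, and it controls the violation of every smooth inequality that is valid on $K$.

\begin{lem}\label{lem:depth}
\begin{enumerate}
\item[(a)] The function $D_K$ is locally Lipschitz, and
\[
\dist(x,K)^2\le D_K(x)\le\dist(x,K)^2+2\dist(x,K).
\]
The second inequality is an equality if $K$ is convex.
\item[(b)] Let $g$ be $C^2$ on the ball of radius $r$ about $x$, with $|g|,|\nabla g|,\|\nabla^2g\|\le M$ there. If $g\ge0$ at the points of $K$ in this ball, then $g(x)\ge-C\,D_K(x)$, where $C=M(1+r^{-1}+r^{-2})$.
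\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $D_K(x)=\max_{|b|\le1}(\dist(x+b,K)^2-|b|^2)$, which is locally Lipschitz. The choice $b=0$ gives the lower bound, and $\dist(x+b,K)\le\dist(x,K)+|b|$ gives the upper bound. If $K$ is convex and $x\notin K$, the unit vector from the projection of $x$ towards $x$ attains the upper bound.

(b) The quadratic $z\mapsto g(x)+\nabla g(x)\cdot(z-x)+C|z-x|^2$ is nonnegative on $K$. Inside the ball this follows from Taylor's theorem, and outside it follows from $C|z-x|^2\ge M+M|z-x|$. The point $a=x-\nabla g(x)/(2C)$ satisfies $|a-x|\le1$, and the quadratic equals $g(x)+C(|z-a|^2-|x-a|^2)$. Minimizing over $z\in K$ proves the claim.
\end{proof}

\subsection{Stability Exponents}

A triple $(t,x_0,y)$ with $t\in[0,T]$ is \emph{$\eta$-feasible} if its trajectory exists on $[0,t]$ and
\begin{equation}\label{eq:feas}
D_{X_0}(x_0)\le\eta,\qquad D_{X_u}(y)\le\eta,\qquad D_X(x(s\mid x_0))\le\eta\quad\forall s\in[0,t].
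\end{equation}
Let $P(\eta)$ be the infimum of $c(x(t\mid x_0),y)$ over $\eta$-feasible triples, so that $P(0)=P^*$. A number $\theta\in(0,1]$ is a \emph{stability exponent} if there is a constant $C$ with
\begin{equation}\label{eq:stable}
P^*-P(\eta)\le C\eta^\theta\qquad\forall\eta\in[0,1].
\end{equation}
Since $P(1)$ is finite, it is enough to check \eqref{eq:stable} for small $\eta$.

\begin{remark}
Lemma \ref{lem:depth} relates \eqref{eq:stable} to familiar perturbations. Suppose that the sets have some $C^2$ description for which relaxing every $g_i\ge0$ to $g_i\ge-\eta$ lowers $P^*$ by $O(\eta^\theta)$. Then $\theta$ is a stability exponent, whichever description is used in \eqref{eq:sos}. Suppose instead that thickening the sets by a radius $r$ lowers $P^*$ by $O(r^\theta)$. Then $\theta/2$ is a stability exponent, and so is $\theta$ if the sets are convex.
\end{remark}

\begin{theorem}\label{thm:exists}
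Under H1--H2, a stability exponent exists.
\end{theorem}

\begin{proof}
The flow $x(t\mid x_0)$ is real analytic on its open domain of definition. For a compact semialgebraic set $Z$, the function
\[
e_Z(t,x_0)=\max_{\lambda\in[0,1]}\dist(x(\lambda t\mid x_0),Z)
\]
is therefore continuous and subanalytic on that domain. Let $E$ be the set of triples in $[0,T]\times B\times B$ whose trajectory stays in $B$ on $[0,t]$. It is compact, and it is subanalytic because it is cut out by $e_B=0$. On $E$, consider the continuous subanalytic functions
\[
e=\dist(x_0,X_0)+e_X(t,x_0)+\dist(y,X_u),\qquad G=\max\bigl(0,\,P^*-c(x(t\mid x_0),y)\bigr).
\]
By \eqref{eq:traj}, $G$ vanishes wherever $e$ does. For such a pair on a compact subanalytic set, the \L ojasiewicz inequality \cite[Theorem 6.4]{BM} gives $G\le Ce^\alpha$ for some $\alpha>0$. By Lemma \ref{lem:depth}(a), an $\eta$-feasible triple with $\eta\le1$ lies in $E$ and has $e\le3\sqrt\eta$. Thus $\min(1,\alpha/2)$ is a stability exponent.
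\end{proof}

We say that the state constraint is \emph{not binding} if, for some $r>0$, replacing $X$ by its closed $r$-neighborhood does not change the value of \eqref{eq:traj}.

\begin{theorem}\label{thm:one}
Under H1--H2, if the state constraint is not binding then $1$ is a stability exponent. This is the case if all trajectories from $X_0$ stay in $X$ on $[0,T]$. It is also the case if every minimizing trajectory of \eqref{eq:traj} lies in the interior of $X$ up to and including its stopping time.
\end{theorem}

\begin{proof}
Let $(t,x_0,y)$ be $\eta$-feasible with $\sqrt\eta\le r/2$. Its trajectory stays within $r/2$ of $X$. By Gronwall's inequality there is an $r'>0$, independent of the triple, such that $x(s\mid z)$ stays within $r$ of $X$ for $|z-x_0|\le r'$ and $s\le t$. The first two derivatives of $z\mapsto x(t\mid z)$ are uniformly bounded on this ball.

For each $y'\in X_u$, the function $z\mapsto c(x(t\mid z),y')-P^*$ is nonnegative at the points of $X_0$ in the ball. Lemma \ref{lem:depth}(b) gives $c(x(t\mid x_0),y')-P^*+C\eta\ge0$ for all $y'\in X_u$. A second application of the lemma, in the variable $y'$, gives $c(x(t\mid x_0),y)\ge P^*-C'\eta$.

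The first sufficient condition is immediate. For the second, suppose that there are triples of cost less than $P^*$ that are feasible for neighborhoods of $X$ of radii $r_j\to0$. A subsequence converges to a minimizer of \eqref{eq:traj}, whose trajectory is interior to $X$. The triples in the subsequence are then eventually feasible for \eqref{eq:traj}, a contradiction.
\end{proof}

\section{Convergence of the Finite-Dimensional Programs}\label{sec:rate}

We construct $v$ and $w$ from a penalty $\Phi$ that is tiny on $[0,\infty)$ and grows rapidly to the left of $-\eta$. The function $v$ subtracts the penalties that a trajectory has accumulated by violating constraints. The function $w$ subtracts a penalty for having cost below $P^*$. These functions can be exponentially large, so a general Positivstellensatz would give poor degrees. Their certificates are instead built directly, by a comparison principle for penalties (Lemma \ref{lem:compare}).

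Several ingredients have precedents. Penalties of Chebyshev type appear in \cite{Stengle,BS,ZG}. Truncation of non-polynomial sums of squares, with absorption of the residual, is used in \cite{BR} and \cite[Section 3]{ZG}. Squared kernels are used in \cite{GKV}, and SOS proofs of convexity inequalities in \cite{HN,Lasserre}.

\subsection{Approximation Preliminaries}

Throughout this section, $J$ is a sufficiently large integer and
\[
\eta=1/J,\qquad\Lambda=\log(1/\eta),\qquad N=\Lambda/\sqrt\eta.
\]
All constants are independent of $\eta$ and of the index in any family of functions. The target degree is $O(N\Lambda)$.

The pair $(K,Q)$ stands for any one of
\[
(X_0,\ B),\qquad([0,T]\times X,\ [0,T]\times B),\qquad(X\times X_u,\ B\times B).
\]
For a box $Q=\prod_{i=1}^\nu Q_i$, let $\Omega(Q)$ be the convex set $\{z\in\mathbb C^\nu\mid\dist(z_i,Q_i)<1/\Lambda\ \forall i\}$. We use three classes of functions.
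\begin{itemize}
\item A function is \emph{regular} if it is real on $Q$ and holomorphic on $\Omega(Q)$, with derivatives of orders $0$, $1$, $2$ bounded there by $C$.
\item An \emph{analytic SOS} is a function $\sigma(z)=\int F(z,\lambda)^2\,dm(\lambda)$. Here $m$ is a $\sigma$-finite measure, $F$ is measurable, each $F(\cdot,\lambda)$ is real on $Q$ and holomorphic on $\Omega(Q)$, and $\int|F(z,\lambda)|^2dm(\lambda)\le e^{CN}$ on $\Omega(Q)$.
\item A \emph{weight} is a polynomial of degree at most $2$, with coefficients bounded by $C$, that lies in $\Sigma[K]_{\le CN\Lambda}$.
\end{itemize}

Analytic SOS functions are closed under products of boundedly many factors, sums of $\eta^{-C}$ terms, multiplication by constants in $[0,\eta^{-C}]$, and integration over a bounded parameter. A bounded holomorphic function on $\Omega(Q)$ that is real on $Q$ and has positive real part is an analytic SOS, since it has a holomorphic square root.

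By Theorem \ref{thm:static}, every quadratic with bounded coefficients that is at least $\eta$ on $K$ is a weight. The affine functions defining the facets of $Q$ are weights too. For $R\pm x_i$ and $R\pm y_i$ this was just observed. For $t$ and $T-t$ it follows from $Tt=t^2+t(T-t)$ and its reflection.

We write $u\preceq u'$ \emph{over $K$} if
\[
u'-u=\textstyle\sum_i\sigma_i\ell_i\quad\text{on }Q,
\]
with at most $\eta^{-C}$ terms, where the $\sigma_i$ are analytic SOS and the $\ell_i$ are weights. This relation is preserved under multiplication by an analytic SOS.

\begin{lem}\label{lem:truncate}
\begin{enumerate}
\item[(a)] Let $u$ be real on $Q$, and holomorphic and bounded by $e^{CN}$ on $\Omega(Q)$. For every constant $C'$, some real polynomial of degree $O(N\Lambda)$ is within $e^{-C'N}$ of $u$ in $C^1(Q)$. The same holds for $L^2(m)$-valued $u$.
\item[(b)] Suppose that $u\succeq\eta$ over $K$. If $p$ is a polynomial of degree $O(N\Lambda)$ with $|p-u|\le e^{-N}$ on $Q$, then $p\in\Sigma[K]_{\le CN\Lambda}$.
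\end{enumerate}
\end{lem}

\begin{proof}
Rescale $Q$ to $[-1,1]^\nu$, and let $T_\alpha$ be the tensor Chebyshev polynomials.

(a) The domain contains a product of closed Bernstein ellipses of parameter $e^{\kappa/\Lambda}$. By Cauchy's formula, the coefficient of $T_\alpha$ in $u$ has norm at most $2^\nu e^{CN-\kappa|\alpha|/\Lambda}$. Also $\|T_\alpha\|_{C^1}\le C(1+|\alpha|^2)$. It suffices to truncate the series at a large multiple of $N\Lambda$.

(b) Write $u-\eta=\sum_i\ell_i\int F_i^2dm_i$, and replace each $F_i$ by a polynomial $\bar F_i$ from (a). Each $\int\bar F_i^2dm_i$ has a positive semidefinite Gram matrix, and so is SOS. If $C'$ is large enough, the polynomial
\[
p_0=p-\eta-\textstyle\sum_i\ell_i\int\bar F_i^2dm_i
\]
is bounded by $2e^{-N}$ on $Q$. Its degree is $O(N\Lambda)$, so the absolute values of its Chebyshev coefficients sum to at most $C(N\Lambda)^\nu e^{-N}\le\eta$. Therefore $\eta+p_0$ is a nonnegative combination of $1$ and of polynomials $1\pm T_\alpha$ with $|\alpha|=O(N\Lambda)$. We have
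\[
2(1\pm T_\alpha)=(1\pm T_\alpha)^2+\sum_i\bigl(1-T_{\alpha_i}(z_i)^2\bigr)\prod_{j<i}T_{\alpha_j}(z_j)^2 .
\]
Each $1-T_k(z_i)^2$ is $1-z_i^2$ times a square, and $2(1-z_i^2)=(1-z_i)^2(1+z_i)+(1+z_i)^2(1-z_i)$. Since the facet functions are weights, $1\pm T_\alpha\in\Sigma[K]_{\le CN\Lambda}$.
\end{proof}

The flow of $f$ through a point of $B$ may blow up. The next lemma supplies a substitute.

\begin{lem}\label{lem:flow}
There is a map $\phi(s,t,x)$, with $n$ components that are regular for the box $[-1,T+1]^2\times B$, such that $\phi(t,t,x)=x$ and
\begin{align}
|\partial_t\phi+(\partial_x\phi)f(t,x)|&\le C\eta^2&&\text{on }\Omega([-1,T+1]^2\times B),\label{eq:flow1}\\
|\partial_s\phi-f(s,\phi)|&\le C\eta^2&&\text{at points of the box where }\phi\in B.\label{eq:flow2}
\end{align}
\end{lem}

\begin{proof}
The construction is given in Appendix \ref{app:flow}.
\end{proof}

\subsection{Penalty Function}

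With $\omega=(2n+8)N$, define the entire functions
\begin{equation}\label{eq:Phi}
q(s)=\left(\frac{\sin(\omega\sqrt s)}{\omega\sqrt s}\right)^3,\qquad
\Phi(s)=\frac{\eta^{2n+6}}2\int_0^\infty\tau\,q(s+\tau)^2\,d\tau .
\end{equation}

\begin{lem}\label{lem:penalty}
We have $0\le\Phi(0)\le\eta^{2n+6}$. For regular $u$ and $u'$:
\begin{enumerate}
\item[(a)] $\Phi(u)$, $-\Phi'(u)$ and $\Phi(u')-\Phi(u)-\Phi'(u)(u'-u)$ are analytic SOS;
\item[(b)] $u\preceq u'$ implies $\Phi(u')\preceq\Phi(u)$;
\item[(c)] $\Phi(u)\succeq-u-\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
For complex $\zeta$ and $s$, and for $\tau\ge0$, we have $|\sin\zeta/\zeta|\le e^{|\im\zeta|}\min(1,1/|\zeta|)$ and $|\im\sqrt{s+\tau}|\le\sqrt{|s|}$. Hence
\[
|q(s+\tau)|^2\le e^{6\omega\sqrt{|s|}}\min(1,|s+\tau|^{-3}).
\]
This gives the bound on $\Phi(0)$. It also gives $\int_0^\infty(1+\tau)|q(s+\tau)|^2d\tau\le e^{CN}$ for bounded $s$. Integration by parts yields
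\[
-\Phi'(s)=\frac{\eta^{2n+6}}2\int_0^\infty q(s+\tau)^2d\tau,\qquad\Phi''(s)=\frac{\eta^{2n+6}}2q(s)^2 .
\]
The third function in (a) is $(u'-u)^2\int_0^1(1-\lambda)\Phi''(u+\lambda(u'-u))\,d\lambda$, so (a) follows. Part (b) follows from $\Phi(u)-\Phi(u')=(u'-u)\int_0^1-\Phi'(u+\lambda(u'-u))\,d\lambda$.

For (c), put $\zeta=\omega\sqrt{\eta/2}=(2n+8)\Lambda/\sqrt2$. On $[-\eta,-\eta/2]$ we have $q^2\ge(\sinh\zeta/\zeta)^6\ge e^{3\zeta}\ge\eta^{-4n-16}$. Thus $\Theta=-\Phi'(-\eta)$ is at least $1$. By (a),
\[
\Phi(u)\succeq\Phi(u)/\Theta\succeq\Phi(-\eta)/\Theta-(u+\eta)\succeq-u-\eta.\qedhere
\]
\end{proof}

The next lemma turns a pointwise inequality into a certificate, with a loss of only $O(\eta)$.

\begin{lem}[Comparison]\label{lem:compare}
Let $u,h_1,\dots,h_l$ be regular, with $l\le\eta^{-C}$. If $u\ge\min_jh_j$ on $Q$, then
\[
\Phi(u+C'\eta)\preceq\textstyle\sum_j\Phi(h_j)\quad\text{over }K,
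\]
where $C'$ depends only on $\nu$ and on the bound for the second derivatives.
\end{lem}

\begin{proof}
\emph{A partition of unity.} Let $\psi(s)=\sqrt2\int_{-1/2}^{1/2}\cos(\pi\xi)e^{2\pi is\xi}d\xi$. This function is entire, and real on $\R$. The numbers $\psi(s-k)$, $k\in\Z$, are the Fourier coefficients of $\sqrt2\cos(\pi\xi)e^{2\pi is\xi}$ on $[-1/2,1/2]$. After an integration by parts, $2i(s-k)\psi(s-k)$ are those of $\sqrt2\sin(\pi\xi)e^{2\pi is\xi}$. Parseval's identity gives
\[
\sum_k|\psi(s-k)|^2\le e^{2\pi|\im s|},\qquad\sum_k|s-k|^2|\psi(s-k)|^2\le\tfrac14e^{2\pi|\im s|},
\]
with equality for real $s$. For $a\in\sqrt\eta\,\Z^\nu$, put $\psi_a(z)=\prod_i\psi((z_i-a_i)/\sqrt\eta)$. Then
\begin{equation}\label{eq:partition}
\sum_a\psi_a(z)^2=1,\qquad\sum_a\psi_a(z)^2|z-a|^2=\nu\eta/4\qquad\forall z\in Q,
\end{equation}
and $\sum_a(1+|a|^2)|\psi_a|^2\le e^{CN}$ on $\Omega(Q)$.

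\emph{Local certificates.} Let $M\ge1$ bound the operator norms of the Hessians of all $u-h_j$ on $\Omega(Q)$. For fixed $a$, the functions $u-h_j+M|z-a|^2$ are convex on $Q$, and their maximum is nonnegative. The minimax theorem gives a probability vector $(\beta_{aj})_j$ such that
\[
E_a(z)=u(z)-\textstyle\sum_j\beta_{aj}h_j(z)+M(z-a)\cdot(z-a)\ge0\qquad\forall z\in Q.
\]
Expand $E_a$ about a minimizer $z_a\in Q$:
\[
E_a(z)=E_a(z_a)+\nabla E_a(z_a)\cdot(z-z_a)+(z-z_a)\cdot H_a(z)(z-z_a),
\]
where $H_a(z)=\int_0^1(1-\lambda)\nabla^2E_a(z_a+\lambda(z-z_a))\,d\lambda$. By optimality of $z_a$, the first two terms form a nonnegative combination of $1$ and the facet functions, with coefficients $O(1+|a|^2)$. On $\Omega(Q)$ we have $\|H_a-MI\|\le M/2$. The binomial series therefore gives a bounded, symmetric, holomorphic square root of $H_a$ that is real on $Q$. So the last term is a sum of $\nu$ squares of bounded holomorphic functions. It follows that $E=\sum_a\psi_a^2E_a\succeq0$.

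\emph{Jensen's inequality.} Put $\sigma_j=\sum_a\beta_{aj}\psi_a^2$ and $\bar u=u+M\nu\eta/4$. Both $\sigma_j$ and $1-\sigma_j=\sum_a(1-\beta_{aj})\psi_a^2$ are analytic SOS. By \eqref{eq:partition}, $\sum_j\sigma_j=1$ and $E=\bar u-\sum_j\sigma_jh_j$. Hence
\begin{align*}
\sum_j\Phi(h_j)-\Phi(\bar u)=\ &\sum_j(1-\sigma_j)\Phi(h_j)+\bigl(-\Phi'(\bar u)\bigr)E\\
&+\sum_j\sigma_j\bigl[\Phi(h_j)-\Phi(\bar u)-\Phi'(\bar u)(h_j-\bar u)\bigr].
\end{align*}
Every term on the right is $\succeq0$ by Lemma \ref{lem:penalty}(a).
\end{proof}

\subsection{SOS Approximation}

\begin{theorem}\label{thm:main}
Assume H1--H2, and let $\theta$ be a stability exponent. There are constants $C$ and $d_0$ such that
\[
0\le P^*-\gamma_d\le C\left(\frac{\log^4d}{d^2}\right)^\theta\qquad\forall d\ge d_0 .
\]
\end{theorem}

\begin{proof}
Fix a cube that contains the $1$-neighborhood of $\phi([-1,T+1]^2\times B)$ for all small $\eta$, and let $\net$ be an $\eta$-net in it. Let $\ys\subset X_u$ be an $\eta$-net of $X_u$. Each net can be taken to have at most $\eta^{-n-1}$ points. For $Z\in\{X_0,X,X_u\}$ and $a\in\net$, put
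\[
h_{Z,a}(z)=(z-a)\cdot(z-a)-\dist(a,Z)^2+\eta .
\]
This quadratic is at least $\eta$ on $Z$, so it is a weight whenever its argument is constrained to lie in $Z$. By \eqref{eq:depth},
\begin{equation}\label{eq:net}
D_Z(z)\le-\min_{a\in\net}h_{Z,a}(z)+C\eta
\end{equation}
for all $z\in\phi([-1,T+1]^2\times B)$, and in particular for $z\in B$.

Let $C_1\ge1$ be strictly larger than a bound for $|\partial_s(h_{Z,a}\circ\phi)|$ on the complex domain. Define
\begin{align}
b_{Z,a}(s,t,x)&=h_{Z,a}(\phi(s,t,x))+\eta(C_1+t),\nonumber\\
U(t,x)&=\sum_{a\in\net}\Phi(b_{X_0,a}(0,t,x))+\eta^{-2}\sum_{a\in\net}\int_{-\eta}^t\Phi(b_{X,a}(s,t,x))\,ds,\label{eq:U}
\end{align}
and put $V=|\ys|\,U$. The substitution $s=s_\lambda(t)=-\eta+\lambda(t+\eta)$ turns $\int_{-\eta}^tds$ into $(t+\eta)\int_0^1d\lambda$. In this form, $V$ is holomorphic and bounded by $e^{CN}$ on $\Omega([0,T]\times B)$.

\medskip\noindent\emph{Step 1: the initial value and the Lie derivative.}
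For $Z\in\{X_0,X\}$ and $s\in[-\eta,0]$, the function $b_{Z,a}(s,0,x)-h_{Z,a}(x)$ has positive real part on $\Omega(B)$. Since $X_0\subset X$, it follows that $b_{Z,a}(s,0,\cdot)\succeq0$ over $X_0$. Lemma \ref{lem:penalty}(b) gives
\begin{equation}\label{eq:V0}
V(0,\cdot)\preceq|\ys||\net|(1+\eta^{-1})\Phi(0)\preceq\eta\qquad\text{over }X_0 .
\end{equation}

With $s$ held fixed, \eqref{eq:flow1} gives $\Lie b_{Z,a}=\eta+O(\eta^2)$ on the complex domain. This has positive real part. So $-\Phi'(b_{Z,a})\Lie b_{Z,a}$, evaluated at $s=0$ or at $s=s_\lambda(t)$, is an analytic SOS. The factor $t+\eta$ is a weight. When $\Lie$ is applied to \eqref{eq:U}, all terms are therefore $\preceq0$, except those that come from the upper limit of integration. These involve $b_{X,a}(t,t,x)=h_{X,a}(x)+\eta(C_1+t)\succeq0$. Hence
\begin{equation}\label{eq:LV}
\Lie V\preceq|\ys||\net|\eta^{-2}\Phi(0)\preceq\eta\qquad\text{over }[0,T]\times X .
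\end{equation}

\medskip\noindent\emph{Step 2: discretization in time.}
For $a\in\net$ and $j=1,\dots,J$, put
\[
b_{a,j}(t,x)=b_{X,a}(s_{j/J}(t),t,x)+(T+2)C_1\eta .
\]
For $\lambda\in[(j-1)/J,j/J]$, the difference $b_{a,j}(t,x)-b_{X,a}(s_\lambda(t),t,x)$ has positive real part. Using first that $t$ is a weight, and then Lemma \ref{lem:penalty}(b), we get
\[
(t+\eta)\int_0^1\Phi(b_{X,a}(s_\lambda(t),t,x))\,d\lambda\succeq\eta\int_0^1\Phi(b_{X,a}(s_\lambda(t),t,x))\,d\lambda\succeq\eta^2\sum_j\Phi(b_{a,j}).
\]
Let $\mathcal F$ be the family consisting of the zero function, the $b_{X_0,a}(0,\cdot,\cdot)$ and the $b_{a,j}$. Its members are regular, and
\begin{equation}\label{eq:F}
\sum_{b\in\mathcal F}\Phi(b)\preceq U+\Phi(0)\qquad\text{over }[0,T]\times X .
\end{equation}

\medskip\noindent\emph{Step 3: comparison of cost and violation.}
Fix $(t,x)\in[0,T]\times B$ and $y\in X_u$, and let $\rho=-\min_{b\in\mathcal F}b(t,x)\ge0$. We claim that
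\begin{equation}\label{eq:holder}
c(x,y)-P^*\ge-C_2(\rho+\eta)^\theta
\end{equation}
for a constant $C_2\ge1$. If $\rho>1/8$, this holds because $c$ is bounded on $B\times B$.

Let $\rho\le1/8$, and consider the curve $z(s)=\phi(s,t,x)$, which has $z(t)=x$. Every $s\in[0,t]$ is within $C\eta$ of some $s_{j/J}(t)$. So \eqref{eq:net} gives
\[
D_{X_0}(z(0))\le\rho+C\eta,\qquad D_X(z(s))\le\rho+C\eta\quad\forall s\in[0,t].
\]
In particular, $z(s)$ stays within $1/2$ of $X$. By \eqref{eq:flow2} and Gronwall's inequality, the true trajectory $x(s\mid z(0))$ exists on $[0,t]$ and stays within $C\eta^2$ of $z(s)$. The triple $(t,z(0),y)$ is therefore $(\rho+C'\eta)$-feasible, and \eqref{eq:stable} gives \eqref{eq:holder}.

Put $A=C_2\eta^{\theta-1}\ge1$. Since $(\rho+\eta)^\theta\le\eta^{\theta-1}(\rho+\eta)$, inequality \eqref{eq:holder} implies
\[
(c(x,y)-P^*)/A+\eta\ge\min_{b\in\mathcal F}b(t,x)\qquad\forall(t,x)\in[0,T]\times B .
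\]
Apply Lemma \ref{lem:compare} for each fixed $y\in\ys$, and use \eqref{eq:F}. For a constant $C_3$, the functions
\[
u_y(x)=(c(x,y)-P^*)/A+C_3\eta,\qquad W(x)=\sum_{y\in\ys}\Phi(u_y(x))
\]
then satisfy
\begin{equation}\label{eq:WV}
W\preceq V+|\ys|\Phi(0)\preceq V+\eta\qquad\text{over }[0,T]\times X .
\end{equation}

\medskip\noindent\emph{Step 4: the unsafe set.}
Fix $(x,y)\in B\times B$. Now let $-\rho$ be the smallest of the numbers $0$, $u_{y'}(x)$ for $y'\in\ys$, and $h_{X_u,a}(y)$ for $a\in\net$. Then $0\le\rho\le C$, and $D_{X_u}(y)\le\rho+C\eta$ by \eqref{eq:net}. Because $\ys$ is an $\eta$-net, the function
\[
y'\mapsto(c(x,y')-P^*)/A+\rho+C\eta
\]
is nonnegative on $X_u$. Lemma \ref{lem:depth}(b) gives $(c(x,y)-P^*)/A\ge-C_4(\rho+\eta)$ for a constant $C_4\ge1$. With $A'=C_4A$, this reads $(c(x,y)-P^*)/A'+\eta\ge-\rho$.

Lemma \ref{lem:compare} therefore applies in the variables $(x,y)$. Put $u=(c-P^*)/A'+C_5\eta$ for a suitable constant $C_5$. Together with Lemma \ref{lem:penalty}(b) and (c), we obtain
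\begin{equation}\label{eq:cW}
-u-\eta\preceq\Phi(u)\preceq\Phi(0)+W+\sum_{a\in\net}\Phi(h_{X_u,a})\preceq W+\eta\qquad\text{over }X\times X_u .
\end{equation}

\medskip\noindent\emph{Step 5: the polynomial solution.}
Define
\begin{align*}
w&=P^*-A'\bigl(W+(C_5+3)\eta\bigr),\\
v&=P^*-A'\bigl(V+(C_5+5)\eta+2\eta(T-t)\bigr),\\
\gamma&=P^*-A'(C_5+7+2T)\eta .
\end{align*}
By \eqref{eq:V0}, \eqref{eq:cW}, \eqref{eq:WV} and \eqref{eq:LV} respectively, each of
\[
v(0,\cdot)-\gamma,\qquad c-w,\qquad w-v,\qquad\Lie v
\]
is $\succeq A'\eta\succeq\eta$ over the corresponding set in \eqref{eq:sos}. By Lemma \ref{lem:truncate}(a), there are polynomials $\bar v(t,x)$ and $\bar w(x)$ of degree $O(N\Lambda)$ within $e^{-2N}$ of $v$ and $w$ in $C^1$. By Lemma \ref{lem:truncate}(b), the triple $(\gamma,\bar v,\bar w)$ is feasible for \eqref{eq:sos} whenever $d\ge CN\Lambda=C\sqrt J\log^2J$.

For large $d$, this condition holds with $J=\lfloor\kappa d^2/\log^4d\rfloor$ and $\kappa$ small. Finally, $P^*-\gamma=O(A'\eta)=O(J^{-\theta})$.
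\end{proof}

\begin{cor}\label{cor:rates}
Under H1--H2, $P^*-\gamma_d=O(d^{-\alpha})$ for some $\alpha>0$. If the state constraint is not binding, then $P^*-\gamma_d=O(\log^4d/d^2)$.
\end{cor}

\begin{proof}
Combine Theorem \ref{thm:main} with Theorems \ref{thm:exists} and \ref{thm:one}.
\end{proof}

\begin{remark}
Take $X_u=\{0\}$ and $c(x,y)=-p(x)$. Adding \eqref{eq:sosc} at $y=0$ to \eqref{eq:sosw} gives the finite-horizon SOS program for the peak value of $p$ \cite{FG}. Theorem \ref{thm:main} and Corollary \ref{cor:rates} thus also hold for peak estimation on Archimedean sets.
\end{remark}

\section{Examples}\label{sec:examples}

All examples use $c(x,y)=|x-y|^2$. Each of their sets has a ball constraint in $\Sigma[\cdot]_{\le2}$. The constant $1$ is then interior to every cone in \eqref{eq:sos}, and the program is strictly feasible. So $\gamma_d$ equals the value of the moment relaxation, and the lower bounds apply to both.

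\subsection{Gate System}

The following set is taken from \cite[Example 2.3]{TB}:
\begin{equation}\label{eq:Kstar}
K_*=\{x\in\R^3\mid x_1\ge0,\ x_2\ge0,\ x_3(x_1x_2+x_3^4)\ge0,\ 1-|x|^2\ge0\}.
\end{equation}
It is the part of the unit ball in the nonnegative orthant. Theorem 2.4 of \cite{TB} bounds from below the degree needed to certify $x_3+s\ge0$ on $K_*$. We need a version for an unknown polynomial of high degree.

\begin{lem}\label{lem:lower}
There are constants $\kappa_0,s_0>0$ with the following property. Let $0<s\le s_0$, and let $p\in\Sigma[K_*]_{\le2d}$ satisfy
\[
p\le17\text{ on }K_*,\qquad-s-p(x_1,x_2,-s)\in\Sigma[[-2,2]^2]_{\le2d}.
\]
Then $d\ge\kappa_0s^{-1/2}\log^2(1/s)$.
\end{lem}

\begin{proof}
The proof is given in Appendix \ref{app:lower}.
\end{proof}

Let $\theta=k/m$ with integers $1\le k\le m$. The Gate system has $n=5$, $T=4$, $f=(0,0,0,0,1)$ and
\begin{align*}
X&=\{x\in[-2,2]^3\times[0,1]\times[-2,2]\mid x_5^2-x_3\ge0,\ (x_5^2-x_3)^k-x_4^m\ge0\},\\
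X_0&=K_*\times[0,1]\times\{-2\},\qquad X_u=[-2,2]^3\times\{1\}\times\{2\}.
\end{align*}
The last two constraints of $X$ say that $x_4^{1/\theta}\le x_5^2-x_3$. A trajectory from $X_0$ can pass the gate at $x_5=0$ only if $x_3=x_4=0$. The squared distance from $x\in X$ to $X_u$ is $(1-x_4)^2+(2-x_5)^2$, so $P^*=1$.

\begin{theorem}\label{thm:sharp}
The Gate system has stability exponent $\theta$, and
\[
P^*-\gamma_d=\Theta\bigl((\log^4d/d^2)^\theta\bigr).
\]
There is also an instance whose state constraint is not binding and whose error is $\Theta(\log^4d/d^2)$.
\end{theorem}

\begin{proof}
\emph{Stability.} Consider an $\eta$-feasible triple with $\eta$ small, and let $\bar x_3,\bar x_4$ be the constant values of $x_3,x_4$ along its trajectory. Lemma \ref{lem:depth}(b) gives $\bar x_3\ge-C\eta$, $y_4\ge1-C\eta$ and $y_5\ge2-C\eta$. If $\bar x_4\le0$, or if the trajectory stops with $x_5\le0$, the cost is at least $1-C\eta$.

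Otherwise, let $\ell$ be the tangent line to the convex function $\tau\mapsto\tau^{1/\theta}$ at $\bar x_4$. The quadratic $x_5^2-x_3-\ell(x_4)$ is nonnegative on $X$ and has bounded coefficients. Apply Lemma \ref{lem:depth}(b) at the point of the trajectory where $x_5=0$. It gives $\bar x_4^{1/\theta}\le-\bar x_3+C\eta\le C'\eta$. The cost is then at least $(y_4-\bar x_4)^2\ge1-C\eta^\theta$. So $\theta$ is a stability exponent, and Theorem \ref{thm:main} gives the upper bound.

\emph{Lower bound.} Put $s=(\kappa_0^2/4)\log^4d/d^2$. For large $d$ we have $\kappa_0s^{-1/2}\log^2(1/s)>d$, so no polynomial satisfies the hypotheses of Lemma \ref{lem:lower}. Suppose that $(\gamma,v,w)$ is feasible for \eqref{eq:sos} with $\gamma\ge1-s^\theta/2$, and put
\[
p(x_1,x_2,x_3)=v\bigl(0,(x_1,x_2,x_3,s^\theta,-2)\bigr)-\gamma .
\]
Then $p\in\Sigma[K_*]_{\le2d}$ by \eqref{eq:sos0}, and $p\le17$ on $K_*$ by \eqref{eq:chain} with $t=0$.

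Consider the line $x(t)=(x_1,x_2,-s,s^\theta,t-2)$ for $t\in[0,4]$. At each $t$, every constraint polynomial of $[0,T]\times X$ becomes $4-x_1^2$, $4-x_2^2$ or a nonnegative number. Integrate the certificate \eqref{eq:sosf} along this line. Add \eqref{eq:sosw} at $t=4$, and add \eqref{eq:sosc} at $x=x(4)$, $y=(x_1,x_2,-s,1,2)$. The result is
\[
(1-s^\theta)^2-\gamma-p(x_1,x_2,-s)\in\Sigma[[-2,2]^2]_{\le2d}.
\]
Since $(1-s^\theta)^2-\gamma\le-s^\theta\le-s$, the polynomial $p$ satisfies the hypotheses of Lemma \ref{lem:lower}. This contradiction shows that $P^*-\gamma_d\ge s^\theta/2$.

\emph{The non-binding instance.} This is the static example of \cite{TB} posed as a distance problem. Take $n=3$, $f=0$, $X_0=K_*$, $X=[-2,2]^3$ and $X_u=[-2,2]^2\times\{-1\}$, so that $P^*=1$. Suppose that $\gamma\ge1-s/2$, and put $p=v(0,\cdot)-\gamma$. Adding \eqref{eq:sosw} and \eqref{eq:sosc} at $t=0$, $x_3=-s$, $y=(x_1,x_2,-1)$ gives the same contradiction. The upper bound is Corollary \ref{cor:rates}.
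\end{proof}

\subsection{Inflection System}

The Gate system has singular sets and a trajectory that continues after touching $\partial X$. Slow convergence needs neither feature. For an odd integer $m\ge3$, the Inflection system has $T=2$ and
\[
\dot x=\begin{bmatrix}1\\-mx_1^{m-1}\end{bmatrix},\qquad
X=[-2,2]\times[0,3],\quad X_0=\{-1\}\times[\tfrac12,1],\quad X_u=[1,2]\times[0,3].
\]
For $\xi\in[-1/2,1]$, the trajectory from $(-1,1+\xi)$ is $x_1=t-1$, $x_2=\xi-x_1^m$. It meets $\partial X$ only at $(\xi^{1/m},0)$, and is outside $X$ afterwards. The set $X_0$ corresponds to $\xi\le0$. Thus $P^*=1$, and assumptions A1--A4 of \cite{MS} all hold.

\begin{theorem}\label{thm:planar}
For the Inflection system and all large $d$,
\[
\kappa\,d^{-2/m}\le P^*-\gamma_d\le C\,(\log d)^{4/m}\,d^{-2/m}.
\]
The lower bound still holds if the SOS constraints in \eqref{eq:sos} are replaced by pointwise nonnegativity.
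\end{theorem}

\begin{proof}
By Lemma \ref{lem:depth}, an $\eta$-feasible triple has $y_1\ge1-C\eta$, and its trajectory has $x_2\ge-C\eta$. The conserved quantity $x_2+x_1^m$ is at most $C\eta$. Hence $x_1\le C\eta^{1/m}$, and $1/m$ is a stability exponent. Theorem \ref{thm:main} gives the upper bound.

Let $(\gamma,v,w)$ satisfy the constraints pointwise. Put $\epsilon=1-\gamma\ge0$ and $p(\xi)=v(0,(-1,1+\xi))-\gamma$. Following each trajectory to its exit point gives $p(\xi)+\gamma\le(1-\xi^{1/m})^2$. Therefore
\begin{equation}\label{eq:pbounds}
0\le p(\xi)\le\epsilon+3|\xi|^{1/m}\ \text{ on }[-\tfrac12,0],\qquad p(\xi)\le\epsilon-\xi^{1/m}\ \text{ on }[0,1].
\end{equation}

Let $l=2d$, and take the Chebyshev nodes $\xi_j=-\frac12\sin^2(j\pi/2l)$, $j=0,\dots,l$. They satisfy $j^2/(2l^2)\le|\xi_j|\le2j^2/l^2$. Put $\delta_0=\delta_l=1$, and $\delta_j=2$ otherwise. By discrete orthogonality of cosines, $\sum_j(-1)^j\delta_jg(\xi_j)=0$ for every polynomial $g$ of degree less than $l$. Apply this to $g(\xi)=(p(\xi_*)-p(\xi))/(\xi_*-\xi)$, where $\xi_*=\tau/l^2$ and $0<\tau\le1/14$. We obtain
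\[
p(\xi_*)\sum_j(-1)^j\lambda_j=\sum_j(-1)^j\lambda_jp(\xi_j),\qquad\lambda_j=\frac{\delta_j\xi_*}{\xi_*-\xi_j}.
\]
Here $\lambda_0=1$, and $0<\lambda_j\le4\tau/j^2$ for $j\ge1$. So $\sum_j(-1)^j\lambda_j\ge1/2$. By \eqref{eq:pbounds}, the right-hand side is at least
\[
-\sum_{j\ge1}\frac{4\tau}{j^2}\bigl(\epsilon+6(j/l)^{2/m}\bigr)\ge-C\tau\bigl(\epsilon+l^{-2/m}\bigr),
\]
where the series converges because $m\ge3$. Comparing with $p(\xi_*)\le\epsilon-\tau^{1/m}l^{-2/m}$ gives
\[
(1+2C\tau)\,\epsilon\ge(\tau^{1/m}-2C\tau)\,l^{-2/m}.
\]
A small fixed $\tau$ proves the lower bound.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The distance estimation hierarchy converges at a polynomial rate for all polynomial data on Archimedean sets, with no non-return or invariance assumption. Its error is at most a constant times the worst static rate $\log^4d/d^2$ raised to a stability exponent of the trajectory problem. For each rational exponent this bound is optimal in the worst case, although individual instances may converge faster. The constants are not explicit, and Theorem \ref{thm:exists} gives no lower bound for $\theta$ in terms of the dimension and the degrees. Finding such a bound, and treating dynamics with time-dependent uncertainty, are left for future work.

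\appendix

\section{Proof of Lemma \ref{lem:flow}}\label{app:flow}

Let $\chi\in C_c^\infty(\R^n)$ be equal to $1$ on $[-R-2,R+2]^n$. Define the entire function
\[
\chi_\eta(z)=(4\Lambda/\pi)^{n/2}\int_{\R^n}\chi(a)\,e^{-4\Lambda(z-a)\cdot(z-a)}\,da .
\]
The kernel has integral $1$ for every complex $z$. On the strip $|\im z|\le\Lambda^{-1/2}$, its modulus is at most $e^4$ times the Gaussian density $(4\Lambda/\pi)^{n/2}e^{-4\Lambda|a-\re z|^2}$. This density has mass at most $2^{n/2}e^{-2\Lambda r^2}$ outside the ball of radius $r$ about $\re z$. Taking $r=1$ gives
\begin{equation}\label{eq:chi}
|\chi_\eta-1|\le C\eta^2\quad\text{on }\Omega(B).
\end{equation}
Derivatives of $\chi_\eta$ can be moved onto $\chi$. The same tail bound then shows that the derivatives of $\chi_\eta$ of orders $0$, $1$, $2$ are $O(e^{-|\re z|})$ on the strip, uniformly in $\eta$. So the field $\tilde f(t,z)=\chi_\eta(z)f(t,z)$ has uniformly bounded derivatives of these orders, for $t\in\Omega([-1,T+1])$ and $z$ in the strip.

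For $(s,t,x)\in\Omega([-1,T+1]^2\times B)$, consider
\[
z'(\lambda)=(s-t)\,\tilde f(t+\lambda(s-t),z(\lambda)),\qquad z(0)=x,\qquad\lambda\in[0,1].
\]
The right-hand side is bounded, uniformly Lipschitz in $(s,t,z)$, and real for real arguments. Hence $|\im z'|\le C(\Lambda^{-1}+|\im z|)$ while $z$ is in the strip. Gronwall's inequality gives $|\im z|\le C/\Lambda<\Lambda^{-1/2}$, so the solution stays in the strip and exists on $[0,1]$.

Put $\phi(s,t,x)=z(1)$. This map is holomorphic and bounded, and the variational equations bound its first two derivatives uniformly. For real arguments it is the flow of $\tilde f$ from time $t$ to time $s$. Thus $\phi(t,t,x)=x$ and
\[
\partial_s\phi=\tilde f(s,\phi),\qquad\partial_t\phi+(\partial_x\phi)\tilde f(t,x)=0 .
\]
These identities extend to complex arguments by analytic continuation. With \eqref{eq:chi}, they give \eqref{eq:flow1} and \eqref{eq:flow2}. \qed

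\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}

The plan is to bound the size of a certificate from above by extrapolation, and from below by an algebraic obstruction. It follows the static lower bounds in \cite{Stengle,BS,ZG}. The obstruction is a quantitative form of a parity argument of Jacobi--Prestel type \cite{JP}.

\medskip\noindent\emph{Extrapolation.}
Write $p=\sum_{i=0}^4g_i\,G_i\cdot G_i$. Here $g_0=1$, the polynomials $g_1,\dots,g_4$ are those in \eqref{eq:Kstar}, and the $G_i$ are vectors of polynomials of degree at most $d$. On $[s,1/2]^3\subset K_*$ we have $g_i\ge s^3$, and so $|G_i|^2\le17s^{-3}$.

By Bernstein's growth inequality, a vector polynomial of degree at most $d$ in one variable is bounded on the complex disc $|z|\le s$ by $e^{Cd\sqrt s}$ times its maximum on $[s,1/2]$. Applying this in $x_3$ bounds $|G_i(x_1,x_2,-s)|^2$ and $|p(x_1,x_2,-s)|$ by $Cs^{-3}e^{Cd\sqrt s}$ on $[s,1/2]^2$. On this square $4-x_i^2\ge1$. So the SOS multipliers in the certificate of $-s-p(x_1,x_2,-s)$ obey a bound of the same form. Applying Bernstein's inequality in $x_1$ and $x_2$ extends these bounds, for the vectors of squared polynomials in both certificates, to complex $|x_1|,|x_2|\le s$.

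Add the two certificates on the slice $x_3=-s$, substitute $x_i=s^2z_i$ for $i=1,2$, and divide by $s$. The constraint $g_3$ becomes $-s^5(1+z_1z_2)$. The constraints $g_4$ and $4-x_i^2$ have bounded holomorphic square roots on the polydisc $|z_1|,|z_2|\le1/s$. We obtain
\begin{equation}\label{eq:refute}
-1=F_0\cdot F_0+z_1\,F_1\cdot F_1+z_2\,F_2\cdot F_2-(1+z_1z_2)\,F_3\cdot F_3 .
\end{equation}
The vectors $F_i$ are holomorphic on this polydisc, have real Taylor coefficients, and are bounded by $S=Cs^{-2}e^{Cd\sqrt s}$. Their Taylor coefficients of degree $j$ have norm at most $Ss^j$.

\medskip\noindent\emph{A positive functional.}
Define a linear functional on $\R[z_1,z_2]$ by
\[
L(z_1^iz_2^j)=(-1)^{ij}\,10^{\,i^2+j^2}.
\]
Let $g=\sum_\alpha g_\alpha z^\alpha$ and $e\in\{0,1\}^2$. Put $M_e=\sum_\alpha g_\alpha^2\,10^{|2\alpha+e|^2}$, where $|\cdot|$ is the Euclidean norm. The diagonal terms of $(-1)^{e_1e_2}L(z^eg^2)$ sum to $M_e$. We have
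\[
|\alpha+\beta+e|^2=\tfrac12|2\alpha+e|^2+\tfrac12|2\beta+e|^2-|\alpha-\beta|^2,\qquad\sum_{\delta\in\Z^2\setminus\{0\}}10^{-|\delta|^2}<\tfrac12 .
\]
By the Cauchy--Schwarz inequality, the off-diagonal terms sum to at most $M_e/2$ in absolute value. Hence
\[
\tfrac12M_e\le(-1)^{e_1e_2}L(z^eg^2)\le\tfrac32M_e .
\]
Since $M_{(1,1)}\ge100M_{(0,0)}$, the functional $L$ is nonnegative on $g^2$, $z_1g^2$, $z_2g^2$ and $-(1+z_1z_2)g^2$.

\medskip\noindent\emph{Truncation.}
Replace each $F_i$ in \eqref{eq:refute} by its Taylor polynomial of degree $k=\lfloor\log(1/s)/20\rfloor$. The right-hand side becomes $-1+p_0$, where $p_0$ contains only monomials of degrees $k+1,\dots,2k+2$. Its coefficients are at most $Ck^2S^2s^{k-1}$ in absolute value. Applying $L$, which has $L(1)=1$, gives
\[
1\le L(p_0)\le Ck^4S^2s^{k-1}10^{(2k+2)^2}.
\]
We have $s\le e^{-20k}$ and $4\log10<10$. For small $s$ it follows that $S^2\ge e^{10k^2}$. By the definition of $S$, this gives $d\sqrt s\ge\kappa_0\log^2(1/s)$. \qed

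\end{document}
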